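# Why Is Accuracy on the Probit Line? Three Independent Views Rule Out Every Other Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

On many benchmarks, out-of-distribution (OOD) accuracy is nearly a function of in-distribution (ID) accuracy, and this function is a straight line on probit axes. Existing derivations of the probit scale start from a Gaussian model. We prove a converse that assumes neither the Gaussian model nor the line. Its main hypothesis is that the features include three independent, informative *views*, each of dimension at least two. **Contributions.** (i) Under mild regularity, any curve relating ID and OOD accuracy is a probit line. Unless its slope is $0$ or $\pm1$, the views are exactly Gaussian and the shift only rescales their mean and covariance. (ii) For smoothed sub-Gaussian features, either all linear classifiers lie on a probit line, or almost every one can be perturbed to gain ID accuracy and lose OOD accuracy. (iii) Approximate agreement of ID and OOD rankings forces an approximate probit line, with a tolerance independent of the dimension. (iv) Three views are necessary: with two, the result is false.

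## 1 Introduction

*Accuracy on the line* is the observation that the ID and OOD accuracies of many classifiers are linearly related once both are transformed by the inverse Gaussian distribution function $\Phi^{-1}$ (Recht et al., 2019; Miller et al., 2021). Such trends are used to measure robustness (Taori et al., 2020) and to predict OOD accuracy (Baek et al., 2022).

Salaudeen et al. (2025) use the phenomenon to audit benchmarks. They ask whether improving a classifier in-distribution also improves it out-of-distribution. In a model with domain-general and spurious feature blocks, they argue that a probit line signals a benchmark that fails to penalize spurious correlations. Reading a line in this way requires knowing which shifts can produce one.

The standard sufficient condition is due to Miller et al. (2021). If the classes are Gaussian, and the shift multiplies their means and covariance by scalars, then all linear classifiers lie on a probit line. Here $\Phi$ appears in the conclusion because it appears in the hypothesis. Other distributions produce other curves, so the probit scale might seem to be only a modeling convention.

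We therefore ask: *if OOD accuracy is determined by ID accuracy, what can the curve be, and what can the shift be?*

Independence, of the kind that Salaudeen et al. assume between their feature blocks, turns out to settle both questions. Suppose a diagnosis is predicted from an X-ray, a blood panel and a clinical note. Each source is summarized by two scores, possibly computed by deep networks, and the sources make independent errors. We show that weighted sums of these six scores cannot lie on any curve other than a probit line. Any further models that share the same analytic curve then lie on that line too.

### 1.1 Our Contributions

- We show that three independent views force an accuracy curve to be a probit line, and we classify the shifts of the views that produce one (Theorem 1). This gives a characterization of the Gaussian law by accuracy on the line.
- We show that the curve need only hold on a set of linear classifiers of positive measure, and that it then needs no regularity (Theorem 2).
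- We prove a dimension-free stability theorem, and a version stated in terms of rank correlation (Theorem 3).
- In the domain-general/spurious model, we show that an exact curve rules out every shift, harmful or benign (Theorem 4).
- We give counterexamples with two views, with uncorrelated views, and with heavy tails (Proposition 1).

## 2 Theoretical Analysis: Rigidity of Accuracy Curves

### 2.1 Preliminaries

Let $X\in\mathbb R^d$ be a feature vector and $Y\in\{\pm1\}$ a label. The features may be any fixed nonlinear functions of the raw input. Write $P$ for the ID distribution, $Q$ for the OOD distribution, and $Z=YX$ for the label-aligned features. The linear classifier with weights $w\ne0$ has *margin* $w\cdot Z$ and accuracy
$$\mathrm{acc}_P(w)=P(w\cdot Z>0).$$

**Definition 1 (Accuracy on a Curve and on the Line).** A class of classifiers lies *on the curve* $g$ if $\mathrm{acc}_Q(f)=g(\mathrm{acc}_P(f))$ for every $f$ in the class. The *probit line* of slope $a\in\mathbb R$ is the curve
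$$g_a(p)=\Phi\big(a\,\Phi^{-1}(p)\big).$$

**Assumption 1 (Three Independent Views).** We can write $Z=(Z_1,Z_2,Z_3,Z_0)$, where the views $Z_1,Z_2,Z_3$ each have dimension at least two and are mutually independent under $P$ and under $Q$.

Dependence within a view is unrestricted. The remaining features $Z_0$ may be absent, or may depend on the views in any way. Assumption 1 holds when three groups of features are conditionally independent given $Y$ and, in each group, the two class-conditional laws are reflections of each other.

**Assumption 2 (Informative Views).** Under $P$, each view has nonzero mean, and some linear classifier that uses only that view has accuracy different from $1/2$.

For example, six independent coordinates, three of them informative, can be paired into such views.

We use two regularity conditions. A density is *smooth* if it is positive and infinitely differentiable, and it and all its derivatives decay faster than every inverse polynomial. Logistic and Gumbel densities are smooth. The second condition implies the first.

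**Definition 2 (Smoothed Sub-Gaussian Features).** For $K\ge2$, the vector $Z$ is *$K$-smoothed* if it has the law of $Z'+G/K$, where $G$ is standard Gaussian and independent of $Z'$, and $\mathbb E\exp((w\cdot Z')^2/K^2)\le2$ for every unit vector $w$. It is *smoothed* if this holds for some $K$.

Every sub-Gaussian vector, including a discrete one, becomes smoothed after adding an arbitrarily small amount of Gaussian noise.

### 2.2 Main Results

**Overview.** Theorem 1 determines the possible curves and shifts. Theorem 2 reaches the same conclusion from a local hypothesis, and Theorem 3 from an approximate one. Theorem 4 returns to benchmarks with domain-general features. We call a linear classifier that uses only $(Z_1,Z_2,Z_3)$ a *view classifier*.

**Theorem 1 (Accuracy on a Curve Is Accuracy on the Probit Line).** *Suppose Assumptions 1–2 hold and the views have smooth densities under $P$ and $Q$. Let $\mathcal F$ be any class of classifiers, linear or not, that contains the view classifiers. If $\mathcal F$ lies on a curve $g$ that is real-analytic on $(0,1)$, then $g=g_a$ for some $a\in\mathbb R$. Moreover, with $W=(Z_1,Z_2,Z_3)$, exactly one of the following holds.*

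1. **No transfer.** *$a=0$, and every view classifier has OOD accuracy $1/2$.*
2. **No shift, up to scale and sign.** *$a=\pm1$, and for some $s>0$ the law of $W$ under $Q$ equals the law of $asW$ under $P$.*
3. **Gaussian rescaling.** *$a\notin\{-1,0,1\}$, and for some $\mu$, $\Sigma$ and $s>0$,*
$$W\sim\mathcal N(\mu,\Sigma)\ \text{ under }P,\qquad W\sim\mathcal N(as\mu,\,s^2\Sigma)\ \text{ under }Q.$$

*Conversely, in each of these cases the view classifiers lie on $g_a$.*

The proof is in Appendix A.1–A.3. When the views make up the whole feature vector, the theorem is a complete classification, and the Gaussian example of Miller et al. is the only nontrivial one.

The idea is to fix a classifier that uses one view and add the other two with small weights. Their means move the margin, and their variances diffuse it at different rates under $P$ and $Q$. A common curve must therefore carry a solution of one heat equation to a solution of another. This forces a Gaussian profile. Independence then forces each higher cumulant of the two added views to vanish.

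A collection of trained models does not contain every linear classifier. The next result needs only a set of positive measure, such as a small neighborhood of an empirical risk minimizer.

**Theorem 2 (A Probit Line or Trade-offs Almost Everywhere).** *Suppose Assumptions 1–2 hold and $Z$ is smoothed under $P$ and $Q$. Then exactly one of the following holds.*

- *(L) All linear classifiers, including those that use $Z_0$, lie on one probit line $g_a$. The views satisfy the corresponding case of Theorem 1.*
- *(T) The gradients of $\mathrm{acc}_P$ and $\mathrm{acc}_Q$ are linearly independent at almost every $w$.*

*In case (T), almost every classifier has arbitrarily small perturbations that raise ID accuracy and lower OOD accuracy. Also, for every Lebesgue-null set $\Gamma\subset[0,1]^2$, the weights with $(\mathrm{acc}_P(w),\mathrm{acc}_Q(w))\in\Gamma$ form a null set.*

The graph of a measurable function is null. So suppose a training procedure outputs weights that have a density, and that the resulting classifier lands on some fixed measurable curve with positive probability. Then every linear classifier lies on a probit line.

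Observed trends are approximate, and so is independence. Call $(P,Q)$ *$K$-regular* if Assumption 1 holds, $Z$ is $K$-smoothed under both laws, and each view $j$ has a unit vector $u_j$ with
$$\mathbb E_P[u_j\cdot Z_j]\ge 1/K,\qquad P(u_j\cdot Z_j>0)\ge 1/2+1/K.$$

**Theorem 3 (Dimension-Free Stability).** *For every $K\ge 2$ and $\delta>0$ there is $\varepsilon>0$, independent of $d$, with the following property. Let $P$ and $Q$ be within total variation distance $\varepsilon$ of a $K$-regular pair. Suppose that*

- *(a) for some unit vector $w_0$, no $w,w'$ within distance $1/K$ of $w_0$ satisfy both $\mathrm{acc}_P(w)>\mathrm{acc}_P(w')+\varepsilon$ and $\mathrm{acc}_Q(w)<\mathrm{acc}_Q(w')-\varepsilon$.*

*Then there is $a\in\mathbb R$ such that*
$$\big|\Phi^{-1}(\mathrm{acc}_Q(w))-a\,\Phi^{-1}(\mathrm{acc}_P(w))\big|\le\delta\qquad\text{for all }w\ne0. \tag{1}$$
*If $a$ is at distance at least $\delta$ from $\{-1,0,1\}$, then the margin of every view classifier is within total variation distance $\delta$ of a Gaussian, under both $P$ and $Q$.*

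*If $\varepsilon$ may also depend on $d$, then (a) can be replaced by*

- *(b) for some distribution of weights, supported in the ball of radius $K$ and with density at most $K$, two independent draws are ranked in opposite orders by $P$ and $Q$ with probability at most $\varepsilon$.*

Hypothesis (b) holds when Kendall's rank correlation between ID and OOD accuracy is at least $1-2\varepsilon$. That statistic is unchanged by increasing transformations of the axes, yet the conclusion singles out the probit scale. Theorems 2 and 3 are proved in Appendix A.4–A.5.

**Remark 1 (Other Metrics).** These theorems concern only the function $w\mapsto P(w\cdot Z>0)$. Take $Z=X_+-X_-$, where $X_\pm$ are independent draws from the two classes. This function is then the area under the ROC curve. Assumption 1 now follows from conditional independence alone, with no symmetry between the classes. In case 3, Cramér's (1936) decomposition theorem shows that the views are Gaussian within each class.

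#### 2.2.1 Benchmarks with Domain-General Features

When an informative block does not shift, two blocks suffice.

**Theorem 4 (With Domain-General Features, a Curve Means No Shift).** *Let $Z=(Z_{\rm dg},Z_{\rm spu})$ be smoothed, with independent blocks, under $P$ and $Q$. Suppose $Z_{\rm dg}$ has dimension at least two, has the same law under $P$ and $Q$, and supports a linear classifier that is better than chance. If a set of linear classifiers of positive measure lies on a measurable curve, then $Z$ has the same law under $P$ and $Q$.*

The proof is in Appendix A.6. Theorem 3 of Salaudeen et al. states that well-specified shifts with exact accuracy on the line correspond to a null set of mean-shift matrices. Under our hypotheses, with the curve required of a positive-measure set of classifiers, no such shifts exist. This holds for every curve and for nonlinear shifts of the spurious features.

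#### 2.2.2 Necessity of the Assumptions

**Proposition 1 (Other Curves).** *In each setting below, there is a shift under which all linear classifiers lie on an increasing analytic curve but on no probit line.*

1. *The features are smoothed and consist of two independent informative views.*
2. *The features are smoothed, informative and uncorrelated, in any dimension $d\ge2$.*
3. *The features are independent, informative and Cauchy, in any dimension $d\ge2$.*

The constructions are in Appendix A.7.

## 3 Related Work

### 3.1 Accuracy on the Line

The closest result is the sufficient condition of Miller et al. (2021), stated for general covariances by Kim et al. (2024). Theorem 1 is a converse to it. Recht et al. (2019) obtain probit lines from a model with Gaussian example difficulties. Mania and Sra (2020) derive approximate trends from similarity between models.

Tripuraneni et al. (2021) and LeJeune et al. (2024) prove linear or monotone risk relations for specific estimators under covariate shift, mainly for Gaussian data. The latter also give necessary conditions within their models. Teney et al. (2023), Liang et al. (2023) and Sanyal et al. (2024) describe inverse and nonlinear trends. We know of no earlier result that deduces Gaussian features from the existence of an accuracy curve.

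### 3.2 Characterizations of Distributions

By the theorem of Cramér and Wold (1936), the probabilities of halfspaces determine a law. Our results use only halfspaces through the origin, and their probabilities are known only up to an unknown transformation. They belong to the family of Gaussian characterizations through independence, such as the Darmois–Skitovich theorem (Kagan et al., 1973). Additivity of cumulants is a standard tool in that subject.

We borrow two further ideas. Writing a solution of the heat equation on a probit scale is central to Borell's (2003) proof of the Ehrhard inequality. In our Lemma 1 the scale is unknown and must be derived. Lemma 2 adapts Kotlarski's (1967) argument that ratios of three independent variables determine their laws up to scale. Three views are also the familiar condition for identifying latent class models (Allman et al., 2009).

## 4 Discussion

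**On the Choice of Axes.** Under our assumptions, an exact trend on raw or logit axes must be flat, the diagonal, or the antidiagonal. Any other exact trend on those axes shows that an assumption fails. For instance, a common noise level may couple the views, as in Proposition 1(2).

**On Auditing Benchmarks.** In the setting of Theorem 4, an exact line does certify that a benchmark cannot penalize spurious features, because it certifies that nothing shifted. Failure of an exact line says little about harm, since benign shifts break it too. Moreover, if all linear classifiers lie on a line of slope $a\neq1$, then no feature that predicts better than chance keeps its law.

**On Interventions That Restore the Line.** Kim et al. (2024) find that test-time adaptation strengthens the line while making feature means and covariances nearly proportional across domains. Theorem 1 shows that, on independent views, this proportionality is necessary for any nonconstant analytic curve.

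### Limitations and Future Work

Our results concern binary tasks and, as in the definition of Salaudeen et al., lines through the chance point $(1/2,1/2)$. Theorem 3 is proved by compactness and gives no explicit rate. Its hypotheses do not cover a finite set of models or a single training trajectory. In high dimension, such families can lie near a line for other reasons, as under the random mean shifts of Miller et al. (2021). We have not tested empirically whether learned representations contain approximately independent views.

## 5 Conclusion

With three independent, informative and regular views, the probit line is the only possible relation between ID and OOD accuracy. A nontrivial line forces those views to be Gaussian and the shift to rescale them. When the line fails for smoothed features, almost every linear classifier can trade OOD accuracy for ID accuracy.

## References

- Allman, Matias, Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
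- Baek, Jiang, Raghunathan, Kolter (2022). Agreement-on-the-line. arXiv:2206.13089.
- Borell (2003). The Ehrhard inequality. *C. R. Math.* 337.
- Cramér (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.
- Cramér, Wold (1936). Some theorems on distribution functions. *J. London Math. Soc.* 11.
- Gil-Pelaez (1951). Note on the inversion theorem. *Biometrika* 38.
- Kagan, Linnik, Rao (1973). *Characterization Problems in Mathematical Statistics.* Wiley.
- Kim, Sun, Baek, Raghunathan, Kolter (2024). Test-time adaptation induces stronger accuracy and agreement-on-the-line. arXiv:2310.04941.
- Kotlarski (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- LeJeune, Liu, Heckel (2024). Monotonic risk relationships under distribution shifts for regularized risk minimization. arXiv:2210.11589.
- Liang et al. (2023). Accuracy on the curve. arXiv:2305.02995.
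- Mania, Sra (2020). Why do classifier accuracies show linear trends under distribution shift? arXiv:2012.15483.
- Miller et al. (2021). Accuracy on the line. arXiv:2107.04649.
- Recht, Roelofs, Schmidt, Shankar (2019). Do ImageNet classifiers generalize to ImageNet? *ICML.*
- Rubin (1999). Inversion and characterization of the hemispherical transform. *J. Anal. Math.* 77.
- Salaudeen, Chiou, Weng, Koyejo (2025). Are domain generalization benchmarks with accuracy on the line misspecified? arXiv:2504.00186.
- Sanyal et al. (2024). Accuracy on the wrong line. arXiv:2406.19049.
- Taori et al. (2020). Measuring robustness to natural distribution shifts in image classification. *NeurIPS.*
- Teney, Lin, Oh, Abbasnejad (2023). ID and OOD performance are sometimes inversely correlated on real-world datasets. *NeurIPS.*
- Tripuraneni, Adlam, Pennington (2021). Overparameterization improves robustness to covariate shift in high dimensions. *NeurIPS.*

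## Appendix A Proofs

Write $A=\mathrm{acc}_P$ and $B=\mathrm{acc}_Q$. A tilde marks a quantity computed under $Q$. In A.1–A.3 we use only view classifiers, with weights $(x,y,u)$ on $(Z_1,Z_2,Z_3)$, and we assume smooth densities and Assumptions 1–2. Note that $A(-w)=1-A(w)$, and likewise for $B$.

### A.1 Lemma 1: Nonlinear Curves Force Gaussian Views

Let $J=\{A(0,0,u):|u|=1\}$. The sphere is connected, so $J$ is a compact interval. It is symmetric about $1/2$ and has positive length by Assumption 2.

**Lemma 1.** *Let $g$ be infinitely differentiable near $J$ and not affine on $J$. Suppose that for every unit $u$ we have $B(x,y,u)=g(A(x,y,u))$ for all $(x,y)$ near $0$. Then there are $c\ne0$ and $\tau>0$, $\tau\neq1$, such that $(Z_1,Z_2)$ is $\mathcal N(\mu,\Sigma)$ under $P$ and $\mathcal N(c\mu,\tau c^2\Sigma)$ under $Q$.*

*Proof.* Replacing $u$ by $-u$ gives $g(1-p)=1-g(p)$ on $J$, so $g''(1/2)=0$.

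Fix a unit vector $u$, and put
$$S(t)=P(u\cdot Z_3+t>0),\qquad s_n=S^{(n)}(0),\qquad p=s_0 .$$
All derivatives of $S$ are bounded, and $s_1,\tilde s_1>0$. Let $T=x\cdot Z_1+y\cdot Z_2$. By independence, $A(x,y,u)=\mathbb E_PS(T)$. All moments are finite, so the Taylor series of $A$ in $(x,y)$ at $0$ is
$$\sum_{n\ge0}\frac{s_n}{n!}\,\mathbb E_PT^n. \tag{2}$$
We compare coefficients only, so convergence is not needed.

Let $m$, $v$ and $\kappa_n$ ($n\ge3$) be the mean, variance and higher cumulants of $T$ under $P$. They are homogeneous polynomials in $(x,y)$ that do not depend on $u$. By independence, each is a polynomial in $x$ plus a polynomial in $y$. Write $m=m_1(x)+m_2(y)$ and $v=v_1(x)+v_2(y)$. The linear forms $m_1,m_2$ are nonzero, and $v,\tilde v$ are positive definite.

**Step 1: degree one.** The linear terms of $B=g(A)$ give $\tilde s_1\tilde m=g'(p)s_1m$. Hence $\tilde m=cm$, where $c=g'(p)s_1/\tilde s_1$ does not depend on $u$. Since $g$ is not constant on $J$, we have $c\neq0$.

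Replace $Q$ by the law of $Z/c$ under $Q$. If $c>0$, this leaves $B$ unchanged. If $c<0$, it replaces $B$ and $g$ by $1-B$ and $1-g$. We may thus assume
$$\tilde m=m,\qquad \tilde s_1=g'(p)s_1,\qquad g'>0\text{ on }J. \tag{3}$$

**Step 2: degree two.** The quadratic terms give
$$\tilde s_2(m^2+\tilde v)=g'(p)s_2(m^2+v)+g''(p)s_1^2m^2 .$$
Only $m^2$ contains terms involving both $x$ and $y$. Therefore
$$\tilde s_2=g'(p)s_2+g''(p)s_1^2,\qquad \tilde s_2\,\tilde v=g'(p)s_2\,v. \tag{4}$$
Choose $u$ with $g''(p)\neq0$. By the first identity, $s_2$ and $\tilde s_2$ are not both zero. By the second, both are then nonzero, and $\tilde v=\tau v$ with $\tau=g'(p)s_2/\tilde s_2>0$. The first identity also gives $\tau\neq1$. Since $v$ and $\tilde v$ do not depend on $u$,
$$\tau\tilde s_2=g'(p)s_2\qquad\text{for every }u. \tag{5}$$

**Step 3: a change of scale.** Near $J$ define
$$L(p)=\int_{1/2}^pg'(q)^{-\tau/(1-\tau)}\,dq,\qquad h=L^{-1},\qquad\tilde h=g\circ h,\qquad I=L(J).$$
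Then $h'=g'(h)^{\tau/(1-\tau)}$, so $\tilde h'=g'(h)h'=(h')^{1/\tau}$. Setting $r=h''/h'$, we get $\tilde h''/\tilde h'=r/\tau$. We have $r(0)=0$ because $g''(1/2)=0$. Also $r\not\equiv0$ on $I$, because $g$ is not affine on $J$.

Introduce indeterminates $M$ of weight one and $V$ of weight two. Write $O(k)$ for a formal series whose terms all have weight at least $k$. For each $u$ define
$$H=\sum_{i,j\ge0}s_{i+2j}\frac{M^iV^j}{i!\,j!\,2^j},\qquad \tilde H=\sum_{i,j\ge0}\tilde s_{i+2j}\frac{M^i(\tau V)^j}{i!\,j!\,2^j}.$$
Evaluated at $(M,V)=(m,v)$, these are the series (2) for $A$ and $B$ with all cumulants of order at least three set to zero. They satisfy the heat equations $2H_V=H_{MM}$ and $2\tilde H_V=\tau\tilde H_{MM}$.

Define the formal compositions $\Lambda=h^{-1}(H)$ and $\tilde\Lambda=\tilde h^{-1}(\tilde H)$. Both have constant term $\lambda=L(p)$, which ranges over $I$ as $u$ varies. The heat equations become
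$$2\Lambda_V=\Lambda_{MM}+r(\Lambda)\Lambda_M^2,\qquad 2\tilde\Lambda_V=\tau\tilde\Lambda_{MM}+r(\tilde\Lambda)\tilde\Lambda_M^2. \tag{6}$$

**Step 4: induction.** We prove the following for every $n\ge2$.

> $(C_n)$: For all $u$, $\tilde H-g(H)=O(n+1)$. Also $\kappa_k=\tilde\kappa_k=0$ for $3\le k\le n$.

Equations (3)–(5) give $(C_2)$. Let $n\ge3$ and assume $(C_{n-1})$. By the moment–cumulant formula, the series (2) agrees through degree $n$ with $H(m,v)+s_n\kappa_n/n!$, and similarly under $Q$. Let $D(M,V)$ be the part of $\tilde H-g(H)$ of weight $n$. The terms of degree $n$ in $B=g(A)$ give
$$n!\,D(m,v)=g'(p)s_n\kappa_n-\tilde s_n\tilde\kappa_n. \tag{7}$$

The right side is a polynomial in $x$ plus a polynomial in $y$, both vanishing at $0$. Hence
$$D(m_1+m_2,\,v_1+v_2)=D(m_1,v_1)+D(m_2,v_2).$$
The first view has dimension at least two, so the gradients of $m_1$ and $v_1$ are independent at some $x$. The image of $x\mapsto(m_1,v_1)$ therefore has nonempty interior. The same holds for $y\mapsto(m_2,v_2)$. Thus $D$ is an additive polynomial on $\mathbb R^2$, so it is linear. A linear form in $M,V$ has no terms of weight $n\ge3$, so $D=0$. This proves the first half of $(C_n)$.

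It follows that $\tilde\Lambda-\Lambda=O(n+1)$. Subtracting the equations in (6) gives $(1-\tau)\Lambda_{MM}=O(n-1)$. Since $\tau\ne1$,
$$\Lambda_{MM}=O(n-1). \tag{8}$$
Hence $\Lambda(M,0)$ and $\tilde\Lambda(M,0)$ both equal $\lambda+\sigma M+O(n+1)$, where $\sigma=s_1/h'(\lambda)>0$. Consequently $s_n=\sigma^nh^{(n)}(\lambda)$ and $\tilde s_n=\sigma^n\tilde h^{(n)}(\lambda)$. Since $g'(p)=\tilde h'(\lambda)/h'(\lambda)$ and $D=0$, equation (7) reads
$$\frac{h^{(n)}(\lambda)}{h'(\lambda)}\,\kappa_n=\frac{\tilde h^{(n)}(\lambda)}{\tilde h'(\lambda)}\,\tilde\kappa_n\qquad\text{for all }\lambda\in I. \tag{9}$$
To conclude that $\kappa_n=\tilde\kappa_n=0$, it suffices to show that the two functions of $\lambda$ in (9) are linearly independent on $I$.

*Case $n=3$.* The functions are $r'+r^2$ and $r'/\tau+r^2/\tau^2$. As $\tau\ne1$, they are dependent only if $r'$ and $r^2$ are. In that case either $r\equiv0$ or $r'=Cr^2$ for a constant $C$. Since $r(0)=0$, uniqueness for this differential equation again gives $r\equiv0$, a contradiction.

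*Case $n\ge4$.* By (8), the constant terms of $\Lambda_{MM}$, $\Lambda_{MMM}$, $\Lambda_{MMMM}$ and $\Lambda_{MMV}$ vanish. Differentiate the first equation of (6) twice in $M$ and take constant terms. This leaves $r''(\lambda)\sigma^4=0$. So $r(\lambda)=-\beta\lambda$ on $I$ for some $\beta\ne0$, and $h'(\lambda)$ is proportional to $e^{-\beta\lambda^2/2}$. Therefore
$$\frac{h^{(n)}(\lambda)}{h'(\lambda)}=(-\beta)^{n-1}\Big[\lambda^{n-1}-\binom{n-1}{2}\frac{\lambda^{n-3}}{\beta}+\text{lower powers}\Big].$$
The same formula holds for $\tilde h$ with $\beta/\tau$ in place of $\beta$. The two monic polynomials in brackets differ because $\tau\neq1$, so the functions are independent.

This proves $(C_n)$. All cumulants of order at least three thus vanish under both laws. A Gaussian law is determined by its moments, so $T$ is Gaussian for all $(x,y)$. Undoing the rescaling in Step 1 completes the proof. ∎

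### A.2 Lemma 2: Affine Curves Are Trivial

We use the injectivity of the hemispherical transform on odd functions (see Rubin, 1999): *an odd integrable function on a sphere whose integral over every hemisphere is zero vanishes almost everywhere.*

**Lemma 2.** *Suppose $B-\frac12=b(A-\frac12)$ for all view classifiers. Then $b\in\{-1,0,1\}$. If $b\ne0$, the law of $W$ under $Q$ is the law of $bsW$ under $P$ for some $s>0$.*

*Proof.* Under $P$, the odd part of the density of $W/|W|$ has integral $A(w)-\frac12$ over the hemisphere $\{\theta:w\cdot\theta>0\}$. By injectivity, the odd part under $Q$ is $b$ times the odd part under $P$. Hence $\mathbb E_QF(W)=b\,\mathbb E_PF(W)$ for every bounded odd $F$ that is invariant under positive scaling.

For a bounded function $f$ on the unit sphere of view $j$, set
$$T_j(f,t)=\mathbb E_P\big[f(Z_j/|Z_j|)\,|Z_j|^{it}\big].$$
Let $t_1+t_2+t_3=0$ with each $t_j$ real. Let each of $f_1,f_2,f_3$ be even or odd, with an odd number of them odd. Then $F=\prod_jf_j(Z_j/|Z_j|)|Z_j|^{it_j}$ is bounded, odd and scale-invariant. Independence gives
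$$\prod_{j}\tilde T_j(f_j,t_j)=b\prod_jT_j(f_j,t_j). \tag{10}$$

By Assumption 2 there are odd functions $o_j(\theta)=\operatorname{sign}(u_j\cdot\theta)$ with $T_j(o_j,0)\ne0$. Take all $t_j=0$. Using $o_j$ in one position and the constant $1$ in the others gives $\tilde T_j(o_j,0)=bT_j(o_j,0)$. Using $(o_1,o_2,o_3)$ then gives $b^3=b$.

Suppose $b=\pm1$. After replacing $Q$ by the law of $bW$ under $Q$, we may assume $b=1$. For small $t$ define
$$e_j(t)=\frac{\tilde T_j(1,t)}{T_j(1,t)},\qquad\omega_j(t)=\frac{\tilde T_j(o_j,t)}{T_j(o_j,t)}.$$
These functions are continuous and equal $1$ at $0$. Equation (10) gives $e_1(t)e_2(t')\omega_3(-t-t')=1$. Setting $t'=0$ or $t=0$ shows that $e_1(t)=e_2(t)=1/\omega_3(-t)$. Hence $e_1(t)e_1(t')=e_1(t+t')$ near $0$.

A continuous solution of this equation is an exponential. Since $e_1(-t)=\overline{e_1(t)}$, we get $e_1(t)=s^{it}$ for some $s>0$. Permuting the views shows that all $e_j$ and $\omega_j$ equal $s^{it}$ near $0$. After dividing $W$ by $s$ under $Q$, they all equal $1$.

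Now apply (10) with frequencies $(t,-t,0)$. Use $(f,1,1)$ if $f$ is odd, and $(f,1,o_3)$ if $f$ is even. By linearity, $\tilde T_1(f,t)=T_1(f,t)$ for all bounded $f$ and small $t$. The densities are bounded and have finite moments, so $\mathbb E|Z_1|^{\pm1/2}<\infty$ under both laws. Both sides are therefore analytic in a strip around the real axis, and they agree for all real $t$.

By uniqueness of Fourier transforms, $(Z_1/|Z_1|,\log|Z_1|)$ has the same law under $P$ and $Q$. The same argument applies to the other views, and independence finishes the proof. ∎

### A.3 Proof of Theorem 1: Accuracy on a Curve Is Accuracy on the Probit Line

As in Lemma 1, $g(1-p)=1-g(p)$ on $J$, so $g(1/2)=1/2$. If $g$ is affine, Lemma 2 shows that $g(p)$ is $1/2$, $p$ or $1-p$. These are $g_0$, $g_1$ and $g_{-1}$, and Lemma 2 gives cases 1 and 2.

If $g$ is not affine, then by analyticity it is not affine on any interval. Lemma 1 shows that views 1 and 2 are Gaussian, with constants $(c,\tau)$. Exchanging the roles of views 1 and 3 gives the same conclusion for views 2 and 3. The two pairs of constants agree, because view 2 has nonzero mean and covariance.

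This is case 3, with $s=|c|\sqrt\tau$ and $a=\operatorname{sign}(c)/\sqrt\tau$. In that case
$$A(w)=\Phi\Big(\frac{w\cdot\mu}{\sqrt{w^\top\Sigma w}}\Big),\qquad B(w)=\Phi\Big(\frac{a\,w\cdot\mu}{\sqrt{w^\top\Sigma w}}\Big).$$
So $g=g_a$ on $J$, and hence on $(0,1)$. The same formulas prove the converse in case 3. The converse in cases 1 and 2 is immediate. ∎

### A.4 Proof of Theorem 2: A Probit Line or Trade-offs Almost Everywhere

**Lemma 3.** *Let $d\ge2$ and let $Z$ be smoothed under $P$ and $Q$. Then $A$ and $B$ are real-analytic on $\mathbb R^d\setminus\{0\}$, and one of the following holds.*

1. *The map $(A,B)$ has rank two almost everywhere, and preimages of null sets are null.*
2. *Every point with $\nabla A\ne0$ has a connected open neighborhood $U$ on which $\nabla A\neq0$ and $B=g_U(A)$, with $g_U$ analytic on the open interval $A(U)$.*

*Proof.* For $\eta\neq0$ we have $|\eta\cdot Z'|\le(\eta\cdot Z')^2/(K^2|\eta|^2)+K^2|\eta|^2/4$. Hence the characteristic function $\varphi$ of $Z$ is entire, and
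$$|\varphi(\xi+i\eta)|\le2\exp\big(K^2|\eta|^2-|\xi|^2/(2K^2)\big).$$
The inversion formula of Gil-Pelaez (1951) gives
$$A(w)=\frac12+\frac1{2\pi i}\int_0^\infty\frac{\varphi(tw)-\varphi(-tw)}{t}\,dt .$$
On the complex domain $|\operatorname{Im}w|<|\operatorname{Re}w|/(2K^2)$, we have $|\varphi(\pm tw)|\le2\exp(-t^2|\operatorname{Re}w|^2/(4K^2))$. The integrand is also bounded near $t=0$, locally uniformly in $w$. The integral therefore defines a holomorphic function on this domain, which contains $\mathbb R^d\setminus\{0\}$. The same holds for $B$.

The $2\times2$ minors of the Jacobian of $(A,B)$ are analytic on a connected set. If some minor is not identically zero, it is nonzero almost everywhere. Near each such point, $A$ and $B$ are two coordinates of a smooth chart. Countably many such charts and Fubini's theorem give the first alternative.

Otherwise, near a point with $\nabla A\ne0$, take an analytic coordinate box whose first coordinate is $A$. The other partial derivatives of $B$ vanish there, which gives the second alternative. ∎

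*Proof of Theorem 2.* Statement (L) makes the two gradients dependent everywhere, so (L) and (T) are exclusive. The first alternative of Lemma 3 is (T). At a point of rank two, $(A,B)$ maps every neighborhood onto a neighborhood of the image point. This gives the claim about perturbations.

Assume the second alternative. At $(0,0,u,0)$ with $|u|=1$, the gradient of $A$ in $x$ is $s_1\mathbb E_PZ_1\ne0$. Cover this sphere by finitely many neighborhoods $U_1,\dots,U_N$ from Lemma 3. Since the sphere is connected, we can order them so that each $U_i$ with $i>1$ meets an earlier one.

Suppose $g_{U_1},\dots,g_{U_{i-1}}$ have been joined into one analytic function $g$ on the interval $\bigcup_{k<i}A(U_k)$. If $U_i$ meets $U_k$ with $k<i$, then $g$ and $g_{U_i}$ agree on the nonempty open set $A(U_i\cap U_k)$. Their domains intersect in an interval, so they agree on that whole intersection. By induction we obtain one analytic function $g$, on an open interval containing $J$, such that $B=g(A)$ on an open neighborhood of the sphere in $\mathbb R^d$.

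Carry out this construction for each of the three views. If one of the resulting functions is affine, then $B-\frac12=b(A-\frac12)$ on an open set, and hence everywhere by analyticity. Lemma 2 then gives (L) with $a=b$.

Otherwise Lemma 1 applies with each view in the role of the third. As in A.3, the views satisfy case 3 and $g=g_a$. Thus $\Phi^{-1}(B)=a\Phi^{-1}(A)$ on an open subset of $\mathbb R^d$, and hence everywhere. ∎

### A.5 Proof of Theorem 3: Dimension-Free Stability

Suppose the claim under (a) fails for some $K$ and $\delta$. Take counterexamples $(P_n,Q_n)$ with $\varepsilon_n\to0$, in arbitrary dimensions. Let $u_{j,n}$ be the unit vectors supplied by $K$-regularity, and set
$$a_n=\frac{\Phi^{-1}(B_n(u_{1,n}))}{\Phi^{-1}(A_n(u_{1,n}))}.$$
Accuracies under a $K$-smoothed law are bounded away from $0$ and $1$ in terms of $K$ alone. So $a_n$ is well defined for large $n$.

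The conclusion fails for the slope $a_n$. Hence there is a unit vector $v_n$ of one of two types, and we may assume that the type does not depend on $n$.

- Type I: $v_n$ violates (1) with slope $a_n$.
- Type II: $a_n$ is at distance at least $\delta$ from $\{-1,0,1\}$, and $v_n$ is a view classifier whose margin, under $P_n$ or $Q_n$, is more than $\delta$ from every Gaussian.

**Reduction to bounded dimension.** In each of the four blocks, choose a subspace of dimension at most three that contains that block's components of $w_{0,n}$ and $v_n$. In view $j$, also require it to contain $u_{j,n}$ and to have dimension at least two. Project the features orthogonally onto these subspaces.

This preserves $K$-regularity, the total variation bounds, hypothesis (a), and the witness $v_n$. Passing to a subsequence, we may therefore assume that the block dimensions are fixed, with total at most $12$. We may also assume that $w_{0,n}$, $v_n$ and the $u_{j,n}$ converge.

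**Passing to the limit.** The laws of the sub-Gaussian parts $Z'$ are tight, so they converge weakly along a subsequence. The bound in Definition 2 passes to the limit, and the means converge by uniform integrability. After adding $G/K$, the densities converge pointwise, and so in total variation by Scheffé's lemma.

Thus $(P_n,Q_n)$ converges in total variation to a $K$-regular pair $(P,Q)$. In particular, $A_n\to A$ and $B_n\to B$ uniformly.

In the open ball of radius $1/K$ about $\lim w_{0,n}$, no pair satisfies both $A(w)>A(w')$ and $B(w)<B(w')$, since such a pair would violate (a) for large $n$. So (T) fails, and Theorem 2 gives (L) with slope $a=\lim a_n$.

This contradicts a witness of type I. For type II, we have $a\notin\{-1,0,1\}$, so the limiting views are Gaussian. Then $v_n\cdot Z$ is Gaussian under $P$ and $Q$. Convergence in total variation again gives a contradiction.

**Hypothesis (b).** Now $d$ is fixed, so no projection is needed. Along a subsequence, the weight distributions converge weakly to a law $\nu$ with density at most $K$. For $\gamma>0$, consider the open set of pairs with $A(w)>A(w')+\gamma$ and $B(w)<B(w')-\gamma$. For large $n$, every such pair is ranked in opposite orders by $P_n$ and $Q_n$. By the portmanteau theorem, this set is $\nu\otimes\nu$-null. Letting $\gamma\to0$, opposite rankings have probability zero under $\nu\otimes\nu$.

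If (T) held, the image of $\nu$ under $(A,B)$ would have a density on the plane. Take a Lebesgue density point of the set where this density is positive. The open upper-left and lower-right quadrants at that point both have positive mass, so opposite rankings would have positive probability. Hence (L) holds, and we conclude as before. ∎

### A.6 Proof of Theorem 4: With Domain-General Features, a Curve Means No Shift

The graph of a measurable function is null, so the second alternative of Lemma 3 holds. For weights $(u,0)$ that use only $Z_{\rm dg}$, we have $A=B$. The function $u\mapsto A(u,0)$ is nonconstant on a connected domain, so its gradient is nonzero at some $u$.

Near $(u,0)$ we have $B=g_U(A)$. Varying $u$ shows that $g_U$ is the identity near $A(u,0)$. By analyticity, $B=A$ everywhere.

The derivation of (10) now applies to the two blocks with $b=1$, and $\tilde T_{\rm dg}=T_{\rm dg}$. Choose an odd function $o$ with $T_{\rm dg}(o,0)\ne0$. Let $f$ be a bounded even or odd function on the sphere of the spurious block. Put $f^*=o$ if $f$ is even, and $f^*=1$ if $f$ is odd. Then
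$$T_{\rm dg}(f^*,-t)\,\tilde T_{\rm spu}(f,t)=T_{\rm dg}(f^*,-t)\,T_{\rm spu}(f,t).$$
The first factor is nonzero for small $t$ and can be cancelled. As at the end of Lemma 2, $Z_{\rm spu}$ has the same law under $P$ and $Q$. By independence, so does $Z$. ∎

### A.7 Proof of Proposition 1: Other Curves

**Two views.** Under $P$, take any two independent, informative, smoothed views. Under $Q$, flip the sign of each view independently with probability $\eta\in(0,1/2)$. The views remain independent and smoothed. Since $A(x,-y)+A(-x,y)=1$,
$$B=(1-\eta)^2A+\eta^2(1-A)+\eta(1-\eta)=\eta+(1-2\eta)A .$$
If this curve agreed with some $g_a$ on an interval, it would agree with it on $(0,1)$. But its limit at $1$ is $1-\eta$, whereas $g_a$ tends to $0$, $1/2$ or $1$.

**Uncorrelated features and heavy tails.** Let $Z=\mu+N$ under $P$ and $Z=\mu/2+N$ under $Q$, where every coordinate of $\mu$ is nonzero.

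For the second setting, take $N=RG$, with $R$ uniform on $[1,2]$ and independent of the standard Gaussian vector $G$. Its coordinates are uncorrelated. It is smoothed, since it has the law of $G'+\sqrt{R^2-1}\,G$ for an independent standard Gaussian $G'$. For the third setting, let $N$ have independent standard Cauchy coordinates.

In both cases $A(w)=F(t)$ and $B(w)=F(t/2)$, where $t=w\cdot\mu/\|w\|$. The norm is $\ell_2$ for $N=RG$ and $\ell_1$ for Cauchy noise. The function $F$ is the distribution function of one coordinate of $N$. It is analytic, has positive derivative, and is not Gaussian. So all classifiers lie on the curve $p\mapsto F(F^{-1}(p)/2)$.

Suppose they also lay on $g_a$. Then $\psi=\Phi^{-1}\circ F$ would satisfy $\psi(t/2)=a\psi(t)$ near $0$. Differentiating at $0$ gives $a=1/2$. Iterating gives $\psi(t)=\lim_n2^n\psi(t/2^n)=\psi'(0)\,t$ near $0$. By analyticity $F$ would be Gaussian, a contradiction. ∎
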